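\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Uc}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ball}{\mathcal B}
\newcommand{\I}{\mathbb I}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}

\title{A Short Stability Proof for Learned NMPC\\ with Tightened Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can replace the online optimization in nonlinear model
predictive control (NMPC), but its error may destabilize the plant. Yu, Sun,
Ai, Liu and Chen proved constraint satisfaction and ultimate boundedness for
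Lipschitz systems with quadratic costs and standard terminal ingredients, when
the constraints are tightened against a bound on that error. Their main theorem
adds asymptotic stability under a dual-mode law, provided that a weighted sum
of two cost deviations is below a threshold. This paper gives a shorter proof.
The applied input is put in place of the first entry of the optimal sequence,
and the nominal shift argument is applied to the result. The main theorem then
follows from one lemma, with no estimate of cost differences. The threshold is
unchanged, and the quantity compared with it is at most half the original one.
The condition is evaluated on the original benchmark.
\end{abstract}

\noindent\emph{Key words:} Model predictive control; Neural networks;
Constraint tightening; Dual-mode control; Stability

\section{Introduction}

Nonlinear model predictive control (NMPC) enforces constraints by solving an
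optimal control problem at every sampling instant \cite{Mayne,Rawlings}. When
this is too slow, a network can be trained offline to imitate the solution.
The guarantees of NMPC must then be proved again for an inexact input. Two
lines of analysis are relevant here.

Robustness-based analyses treat the error as a disturbance and tighten the
constraints \cite{Pin,Hertneck,Alsmeier}. The basic argument for Lipschitz
systems is due to Lim\'on, \'Alamo and Camacho \cite{Limon}. It shifts the old
optimal sequence, applies it from the disturbed state, and bounds the change in
cost stage by stage, using Lipschitz constants of the stage and terminal costs.

Suboptimality-based analyses shift the approximate sequence itself
\cite{Johansen,Hose,Wang}. They are as short as the nominal proof, but they
need that sequence to be feasible. A network does not ensure this, and
\cite{Hose,Wang} add an online fallback or correction.

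Yu, Sun, Ai, Liu and Chen \cite{Yu} follow the first line. Their main result,
\cite[Theorem~6]{Yu}, gives asymptotic stability under a dual-mode law if
\begin{equation}\label{eq:old}
2\Delta\overline M+\Delta\overline N<
\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)}\,\alpha .
\end{equation}
Here $Q$ and $P$ are the state and terminal weights, and $\alpha$ is the level
of the terminal set. The numbers $\Delta\overline M$ and $\Delta\overline N$
bound the changes in cost caused by perturbing the input sequence and the
initial state, respectively.

This paper shows that the short argument of the second line also proves this
theorem, with no change to the controller. One shifts the sequence formed by
the \emph{learned first input and the optimal tail}. It need not be feasible
for the tightened problem, but its shift is. Under the design conditions and
error bound of \cite{Yu}, this has two consequences: (i) recursive feasibility
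and the decrease inequality come from one lemma, which contains no estimate of
cost differences; and (ii) the left side of \eqref{eq:old} can be replaced by a
number $\Delta\le\Delta\overline M$. The other ingredients are known. The
feasibility induction is that of \cite{Limon}, the shift inequality is standard
\cite{Mayne}, and the dual-mode argument goes back to Michalska and Mayne
\cite{Michalska}.

Section~\ref{sec:problem} states the hypotheses and Section~\ref{sec:main}
contains the proofs. Section~\ref{sec:example} treats the benchmark of
\cite{Yu}, and conclusions follow in Section~\ref{sec:con}.

\subsection{Notations and Basic Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_W^2=v^\top Wv$, and
$\Ball(r)$ for the closed ball of radius $r$ about the origin. The symbol
$\oplus$ stands for Minkowski addition and $\I_{a:b}$ for the integers from $a$
to $b$. Empty sums are zero, and $0^0=1$.

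\section{Problem Statement}\label{sec:problem}

\subsection{Nonlinear Model Predictive Control}

The plant is $x_{k+1}=f(x_k,u_k)$, with $f(0,0)=0$ and exactly measured state.
The state and input constraint sets $\X$ and $\Uc$ are compact neighborhoods of
the origin. Fix a horizon $N\ge1$ and matrices $Q,R,P\succ0$, and put
$l(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $V_f(x)=\|x\|_P^2$. A sequence
$\bu=(u_0,\dots,u_{N-1})$ with predicted states $\bar x_0=x$,
$\bar x_{i+1}=f(\bar x_i,u_i)$ has cost
\[
J(x,\bu)=\sum_{i=0}^{N-1}l(\bar x_i,u_i)+V_f(\bar x_N).
\]
For all $x$ and $u$,
\begin{equation}\label{eq:mu}
l(x,u)\ge\mu V_f(x),\qquad \mu:=\lambda_{\min}(Q)/\lambda_{\max}(P).
\end{equation}

\begin{assumption}[Lipschitz Dynamics]\label{as:lip}
There are $v_1,v_2\ge0$ such that, on $\X\times\Uc$,
\[
\|f(x,u)-f(x',u')\|\le v_1\|x-x'\|+v_2\|u-u'\|.
\]
\end{assumption}

\begin{assumption}[Terminal Ingredients]\label{as:term}
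A gain $K$ and a level $\alpha>0$ are given such that
$\X_f:=\{x\mid V_f(x)\le\alpha\}\subseteq\X$ and, for all $x\in\X_f$,
\begin{equation}\label{eq:term}
Kx\in\Uc,\qquad l(x,Kx)+V_f(f(x,Kx))\le V_f(x).
\end{equation}
\end{assumption}

Together, \eqref{eq:mu} and \eqref{eq:term} give $0<\mu\le1$.

\subsection{NMPC with Tightened Constraints}

Take compact sets $\Uc'\subseteq\Uc$ and $\X_0',\dots,\X_{N-1}'\subseteq\X$.
The tightened terminal set is $\X_N':=\{x\mid V_f(x)\le\beta\alpha\}$, where
$\beta\in(0,1)$.

\begin{problem}\label{prob}
Given $x$, minimize $J(x,\bu)$ subject to $u_i\in\Uc'$ for $i\in\I_{0:N-1}$ and
$\bar x_i\in\X_i'$ for $i\in\I_{0:N}$.
\end{problem}

Let $\F\subseteq\X$ be the set of states at which Problem~\ref{prob} is
feasible. For $x\in\F$ a minimizer exists by compactness. Let $\bu^*(x)$ be the
minimizer to be imitated, chosen arbitrarily if there are several. Its cost
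satisfies
\[
0\le V(x):=J(x,\bu^*(x))\le\overline V:=N\max_{\X\times\Uc}l+\alpha .
\]

Let $\bar e\ge0$ be the prescribed error bound, and put
\[
d_i:=v_1^iv_2\bar e,\qquad \Z:=\X_N'\oplus\Ball(d_{N-1}).
\]

\begin{assumption}[Tightening]\label{as:tight}
\leavevmode
\begin{enumerate}
\item[(a)] $\Uc'\oplus\Ball(\bar e)\subseteq\Uc$.
\item[(b)] $\X_{i+1}'\oplus\Ball(d_i)\subseteq\X_i'$ for $i\in\I_{0:N-1}$.
\item[(c)] Every $z\in\Z$ satisfies $z\in\X_f$, $Kz\in\Uc'$ and
$f(z,Kz)\in\X_N'$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the Original Design]\label{rem:design}
Every design in \cite{Yu} satisfies Assumptions~\ref{as:lip}--\ref{as:tight}.
There $f$ is continuously differentiable, $v_1,v_2$ are its Lipschitz
constants, and $\alpha$ is selected so that \eqref{eq:term} holds. Such an
$\alpha$ exists for the usual reason. With $A_K$ the stable closed-loop
linearization and $Q_K=Q+K^\top RK$, the weight $P$ solves
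$A_K^\top PA_K+\tau Q_K=P$ for some $\tau>1$, so that
\[
V_f(x)-l(x,Kx)-V_f(f(x,Kx))=(\tau-1)\|x\|_{Q_K}^2+o(\|x\|^2).
\]
Assumption~\ref{as:tight} is contained in the design requirements of
\cite[Theorems~1--3 and Remark~3]{Yu}. These impose (c) and the last case of
(b) on the larger set $\X_N'\oplus\Ball(r)$, where $r=\sum_{i<N}d_i$.

For two of the inclusions in (c), \cite{Yu} offers the scalar test
$\sqrt\rho\,\nu/(1-\sqrt\rho)\le\sqrt\beta\le1-\nu$, where
$\rho=1-\lambda_{\min}(Q_K)/\lambda_{\max}(P)$ and
$\nu=r\sqrt{\lambda_{\max}(P)/\alpha}$. It suffices here too. For $z\in\Z$ the
triangle inequality gives
$\|z\|_P\le(\sqrt\beta+\nu)\sqrt\alpha\le\sqrt\alpha$, and then
\eqref{eq:term} gives $\|f(z,Kz)\|_P\le\sqrt\rho\,\|z\|_P\le\sqrt{\beta\alpha}$.
\end{remark}

\subsection{The Approximation Error}

Let $\pi(x)$ be the first input returned by the network. As in the theorems of
\cite{Yu}, its accuracy is a hypothesis on the trajectory under consideration.
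Nothing is assumed here about the other outputs of the network.

\begin{assumption}[Error Bound]\label{as:err}
Whenever the network input is applied at a state $x_k\in\F$, it satisfies
$\|\pi(x_k)-u_0^*(x_k)\|\le\bar e$.
\end{assumption}

\subsection{The General Idea}

For $x\in\F$ and an input $u$, define the \emph{spliced sequence}
\[
\bw(x,u):=\bigl(u,\,u_1^*(x),\dots,u_{N-1}^*(x)\bigr).
\]
Its predicted trajectory passes through the true successor $f(x,u)$. Relative
to this prediction the plant is undisturbed, so the nominal shift argument
applies. The only price is the excess cost
\begin{equation}\label{eq:Delta}
\Delta:=\sup\bigl\{J(x,\bw(x,u))-V(x)\ \bigm|\
x\in\F,\ \|u-u_0^*(x)\|\le\bar e\bigr\}\ \ge0 .
\end{equation}

Hypothesis \eqref{eq:old} already controls this cost. In \cite{Yu},
$\Delta\overline M$ denotes a uniform upper bound on $|J(x,\bu)-V(x)|$ over
$x\in\F$ and all $\bu$ with $\|u_i-u_i^*(x)\|\le\bar e$ for every $i$. The
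spliced sequences in \eqref{eq:Delta} are among these $\bu$. Also
$\Delta\overline N\ge0$, since it bounds an absolute value. Whichever valid
bounds are used, therefore,
\begin{equation}\label{eq:compare}
\Delta\le\Delta\overline M\le
\tfrac12\bigl(2\Delta\overline M+\Delta\overline N\bigr).
\end{equation}
So it is enough to prove asymptotic stability under the condition
$\Delta<\mu\alpha$.

\section{Constraint Satisfaction and Stability Analysis}\label{sec:main}

Assumptions~\ref{as:lip}--\ref{as:tight} hold throughout this section. The main
result, Theorem~\ref{thm:as}, depends only on Lemma~\ref{lem:step}.

\subsection{Recursive Feasibility under Approximation Error}

\begin{lemma}[Feasibility and Decrease]\label{lem:step}
Let $x\in\F$ and $\|u-u_0^*(x)\|\le\bar e$. Then $u\in\Uc$, $f(x,u)\in\F$, and
\begin{equation}\label{eq:step}
l(x,u)+V(f(x,u))\le V(x)+\Delta .
\end{equation}
\end{lemma}

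\begin{proof}
Assumption~\ref{as:tight}(a) gives $u\in\Uc$. Let $\bar x_i$ and $y_i$ be the
states predicted from $x$ under $\bu^*=\bu^*(x)$ and $\bw=\bw(x,u)$,
respectively. We claim that
\begin{equation}\label{eq:dev}
\|y_{i+1}-\bar x_{i+1}\|\le d_i\quad\text{and}\quad y_{i+1}\in\X_i',
\qquad i\in\I_{0:N-1}.
\end{equation}
For each $i$ the bound implies the inclusion, by
Assumption~\ref{as:tight}(b). For $i=0$ the bound is
Assumption~\ref{as:lip}. It passes from $i$ to $i+1$ by the same assumption,
because $y_{i+1}$ and $\bar x_{i+1}$ lie in $\X$ and receive the same input
$u_{i+1}^*$. This proves \eqref{eq:dev}, and in particular $y_N\in\Z$.

By \eqref{eq:dev} and Assumption~\ref{as:tight}(c), the shift
$\bw^+=(u_1^*,\dots,u_{N-1}^*,Ky_N)$ is feasible at $y_1=f(x,u)$. The sum
$l(x,u)+J(y_1,\bw^+)$ is $J(x,\bw)$ with its last term $V_f(y_N)$ replaced by
$l(y_N,Ky_N)+V_f(f(y_N,Ky_N))$. Since $y_N\in\X_f$, \eqref{eq:term} yields
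\[
l(x,u)+V(y_1)\le l(x,u)+J(y_1,\bw^+)\le J(x,\bw)\le V(x)+\Delta. \qedhere
\]
\end{proof}

\subsection{Constraint Satisfaction}

\begin{theorem}[Constraint Satisfaction]\label{thm:con}
Let $x_0\in\F$ and $u_k=\pi(x_k)$, and let Assumption~\ref{as:err} hold. Then
$x_k\in\F\subseteq\X$ and $u_k\in\Uc$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} inductively.
\end{proof}

\subsection{Stability}

We first bound $\Delta$ in terms of the problem data. The square root of the
cost is treated as a norm, as was done for linear MPC in \cite{Liao}.

\begin{lemma}[Explicit Excess Cost]\label{lem:bound}
We have $\Delta\le2c\,\overline V^{1/2}\bar e+c^2\bar e^2$, where $c>0$ is
given by
\[
c^2=\lambda_{\max}(R)+v_2^2\Bigl(\lambda_{\max}(Q)\sum_{i=0}^{N-2}v_1^{2i}
+\lambda_{\max}(P)\,v_1^{2N-2}\Bigr).
\]
\end{lemma}

\begin{proof}
The quantity $\sqrt J$ is a weighted Euclidean norm of the vector of all
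predicted states and inputs. By \eqref{eq:dev}, the vectors belonging to $\bw$
and $\bu^*$ differ by at most $c\bar e$ in this norm. Hence
$\sqrt{J(x,\bw)}\le\sqrt{V(x)}+c\bar e$. Square this and use
$V(x)\le\overline V$.
\end{proof}

Without switching, \eqref{eq:step} gives an ultimate bound by the usual
geometric series; compare \cite[Theorem~1]{Wang}.

\begin{theorem}[Ultimate Boundedness]\label{thm:ub}
Under the hypotheses of Theorem~\ref{thm:con}, with
$\theta:=\mu\beta\alpha/\overline V\in(0,1)$,
\[
\lambda_{\min}(Q)\|x_k\|^2\le V(x_k)\le(1-\theta)^kV(x_0)+\Delta/\theta,
\qquad k\ge0 .
\]
As $V(x_0)\le\overline V$, the closed loop is uniformly ultimately bounded.
\end{theorem}

\begin{proof}
From $x\in\X_N'$, the feedback $K$ keeps the inputs in $\Uc'$ and the states in
$\X_N'\subseteq\dots\subseteq\X_0'$, by Assumption~\ref{as:tight}. Summing
\eqref{eq:term} along this feasible trajectory gives $V(x)\le V_f(x)$. For
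$x\in\F\setminus\X_N'$ we have $V(x)\le\overline V$ and $V_f(x)>\beta\alpha$.
In both cases $\theta V(x)\le\mu V_f(x)\le l(x,u)$. Thus \eqref{eq:step} gives
$V(x_{k+1})\le(1-\theta)V(x_k)+\Delta$, and iteration proves the upper bound.
The lower bound holds because $V(x)\ge\|x\|_Q^2$.
\end{proof}

\begin{theorem}[Asymptotic Stability]\label{thm:as}
Suppose $\Delta<\mu\alpha$, which is true whenever \eqref{eq:old} holds. Apply
the dual-mode law
\[
u_k=\begin{cases}\pi(x_k),&x_k\notin\X_f,\\ Kx_k,&x_k\in\X_f,\end{cases}
\]
and let Assumption~\ref{as:err} hold. Then the origin is asymptotically stable.
From any $x_0\in\F$ the trajectory satisfies $x_k\in\X$ and $u_k\in\Uc$ for all
$k$, enters $\X_f$ within $V(x_0)/(\mu\alpha-\Delta)$ steps, and converges to
the origin.
\end{theorem}

\begin{proof}
Outside $\X_f$, \eqref{eq:mu} gives $l(x,u)>\mu\alpha$. So if
$x_0,\dots,x_{k-1}\notin\X_f$, then $k$ applications of Lemma~\ref{lem:step}
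show that $x_0,\dots,x_k\in\F$, that $u_0,\dots,u_{k-1}\in\Uc$, and that
\[
0\le V(x_k)\le V(x_0)-k(\mu\alpha-\Delta).
\]
This bounds the entry time. Inside $\X_f$, \eqref{eq:mu} and \eqref{eq:term}
give $u_k\in\Uc$ and $V_f(x_{k+1})\le(1-\mu)V_f(x_k)$. The state therefore
stays in $\X_f$ and tends to zero. As $\X_f$ is a neighborhood of the origin,
the same inequality gives Lyapunov stability.
\end{proof}

By Remark~\ref{rem:design} and \eqref{eq:compare},
Theorems~\ref{thm:con}, \ref{thm:ub} and \ref{thm:as} imply Theorems~4, 5 and~6
of \cite{Yu}, respectively.

\begin{remark}[Comparison of Proofs]
The proof in \cite{Yu} follows the cost of the whole network sequence. It
accumulates errors over the horizon, introduces a second shifted trajectory
from the nominal successor, and links the costs through two deviation lemmas.
None of these steps occurs above.

The closest argument is that of \cite{Limon}, on which \cite{Alsmeier} also
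relies. It has the same candidate $\bw^+$ and the same feasibility induction,
so the saving over it lies in the cost analysis. For an additive state
disturbance, the candidate trajectory need not continue any nominal trajectory
from $x$, and its cost is compared with the old one term by term. For an input
error it continues the trajectory of $\bw$, whose cost is bounded by the
hypothesis of the theorem. Theorem~\ref{thm:as} thus needs no conversion to a
state disturbance, no Lipschitz constants for the costs, no stagewise
comparison and no input-to-state stability theorem. When a numerical tolerance
is wanted, the single triangle inequality of Lemma~\ref{lem:bound} supplies it.
\end{remark}

\section{Numerical Example}\label{sec:example}

The benchmark in \cite[Section~4]{Yu} has $\X=[-2,2]^2$, $\Uc=[-2,2]$, $N=5$,
$Q=0.5I$, $R=1$, $\alpha=8$, $v_1=1.20143$, $v_2=0.26833$, and
\[
K=\begin{bmatrix}-1.4919&-4.4429\end{bmatrix},\qquad
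P=\begin{bmatrix}16.265091&13.352488\\13.352488&46.230942\end{bmatrix}.
\]
We take Assumptions~\ref{as:lip} and~\ref{as:term} for these data as reported
there. To meet \eqref{eq:old}, that paper uses $\bar e=2.6\times10^{-4}$. We
check that $\bar e=1.3\times10^{-3}$, five times as large, is admissible in
Theorem~\ref{thm:as}.

The eigenvalues of $P$ lie in $(11.17,51.32)$, so $\mu>0.0097$. Also
$\overline V=48$ and $c<4.17$. Lemma~\ref{lem:bound} then gives
$\Delta<0.076<\mu\alpha$ for any tightening that satisfies
Assumption~\ref{as:tight}.

One such tightening is $\Uc'=[-2+\bar e,2-\bar e]$, $\beta=0.99$ and
$\X_i'=[-a_i,a_i]^2$, where $a_i=2-\sum_{j<i}d_j>1.99$ for $i\in\I_{0:4}$.
Indeed, $d_4<7.3\times10^{-4}$, so every $z\in\Z$ satisfies
\[
V_f(z)\le\bigl(\sqrt{\beta\alpha}+\sqrt{51.32}\,d_4\bigr)^2<0.994\,\alpha,
\qquad V_f(f(z,Kz))\le(1-\mu)V_f(z)<\beta\alpha .
\]
On $\X_f$ we have $\|z\|<1$ and $|Kz|\le(\alpha KP^{-1}K^\top)^{1/2}<1.86$,
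which gives $\Z\subseteq\X_4'$ and $Kz\in\Uc'$. The other inclusions hold by
construction. No network was trained for this calculation; it only identifies
an accuracy that is sufficient.

\section{Conclusions}\label{sec:con}

Splicing the learned input into the optimal sequence reduces the stability
theorem of \cite{Yu} to one Lipschitz induction and the nominal shift argument.
Under the same design conditions and error bound, this recovers constraint
satisfaction, ultimate boundedness and dual-mode asymptotic stability, the last
with a weaker condition on the cost deviation. Whether a trained network meets
the error bound is a separate question, treated statistically in
\cite{Hertneck,Yu}. The tightening still grows exponentially with the horizon
when $v_1>1$.

\end{document}
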